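# Expectation Propagation Is a Variational Bound for Centered Super-Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The expectation propagation (EP) energy is usually regarded as an estimate of the log partition function that bounds nothing. We show that for super-Gaussian potentials this is caused by the matching of means alone. In a centered model, every EP fixed point gives a lower bound on the partition function, whatever the couplings and without log-concavity. The best fixed point improves on every Gaussian evidence bound, and sequential EP is coordinate ascent. For nonzero data the bound can fail. A modified energy restores it, is tighter than the super-Gaussian bound, and needs one variance computation per iteration. The proofs rest on a Prékopa-type theorem: marginals of centered super-Gaussian models are super-Gaussian.

## 1 Introduction

Approximate inference in sparse linear models offers a choice between guarantees and accuracy. Variational bounding (VB) replaces each potential by a Gaussian function below it. This certifies a lower bound on the partition function and leads to algorithms that descend. Expectation propagation [10, 14] matches moments instead. It tends to be more accurate, but it solves a saddle point problem, and the sign of its error is unknown.

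Seeger and Nickisch [18] put both relaxations into one algorithmic form, in which means and variances are computed separately. Their comparison suggests a question. *On the models to which VB applies, which half of EP destroys the bound: matching the means, or matching the variances?* We prove that matching variances does no harm. It yields the best bound obtainable by replacing potentials with centered Gaussians one at a time.

The model is that of [18]. Let $X$ be a design matrix, $K=\sigma^{-2}X^TX$, and $s=Bu$, where $u\in\mathbb R^n$ and $B$ has nonzero rows $\beta_1^T,\dots,\beta_q^T$. The partition function is

$$Z(y)=\int e^{-\|y-Xu\|^2/(2\sigma^2)}\prod_{i=1}^q t_i(s_i)\,du. \tag{1}$$

We scale Lebesgue measure on $\mathbb R^k$ by $(2\pi)^{-k/2}$, so that $\int e^{-u^TAu/2}du=|A|^{-1/2}$.

Let $\mathcal S$ be the class of functions $t(s)=f(s^2)$ with $f:[0,\infty)\to(0,\infty)$ continuous, nonincreasing and log-convex. These are the bounded even *super-Gaussian* potentials [15]. They include the Laplace and Student's $t$ potentials and all bounded Gaussian scale mixtures. They also include potentials that are not mixtures, such as Huber's and $e^{-\min(s^2,1)}$. Unless stated otherwise, the model potentials $t_i(s)=f_i(s^2)$ are nonconstant members of $\mathcal S$.

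We call the model *centered* if $y=0$. This includes the case $X=0$, where $Z$ is the normalizer of the prior, the intractable quantity in learning filters for image models [20].

Sections 2 and 3 review EP and the known bounds. Section 4 contains the main results, for centered models and then for arbitrary data. Section 5 treats tightness and counterexamples, and Section 6 concludes. Longer proofs are in the Appendix.

## 2 Expectation Propagation

EP replaces $t_i$ by $e^{\kappa_i}$, where $\kappa_i(s)=b_is-\pi_is^2/2$ and $\pi_i\ge0$. The result is a Gaussian $Q$ with partition function $Z_Q$ and precision matrix

$$A=K+\sum_i\pi_i\beta_i\beta_i^T\succ0 .$$

Write $N(\mu_i,\rho_i)$ for the marginal of $s_i$ under $Q$. Given a fractional parameter $\eta\in(0,1]$, the tilted marginal is $\hat P_i\propto N(\mu_i,\rho_i)\,(t_ie^{-\kappa_i})^\eta$. At a *fixed point*, each $\hat P_i$ has mean $\mu_i$ and variance $\rho_i$. The EP energy

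$$\phi=-2\log Z_Q-\frac2\eta\sum_i\log \mathrm E_{N(\mu_i,\rho_i)}\big[(t_ie^{-\kappa_i})^\eta\big] \tag{2}$$

then serves as an estimate of $-2\log Z$.

The sign of the error has been studied numerically [12], and both signs occur [3]. Opper, Paquet and Winther [13] expand the error in cumulants of the tilted marginals. Dehaene and Barthelmé [4] bound errors in the moments for smooth, strongly log-concave factors. Minka [11] obtains lower bounds for power EP from Hölder's inequality, but for nonpositive powers. For discrete models, the Bethe approximation is known to be a lower bound for permanents [6] and for log-supermodular models [17]. Theorem 2 below is a counterpart of these two results for Gaussian EP. It places no sign condition on the couplings.

The convergence proofs for the double loop algorithms in [14, 18] assume that the energy is bounded below. In [7], this is enforced by constraints on the parameters. The fast "optimistic" steps of [18] were observed to descend, but a proof was left open there.

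## 3 Variational Bounds

For a mean $u_*$ and a covariance $C\succ0$, put $s_*=Bu_*$ and $z_i=\beta_i^TC\beta_i$. Every criterion in this paper has the form

$$\Phi(u_*,C)=\sigma^{-2}\|y-Xu_*\|^2+\operatorname{tr}(KC)-\log|C|-n+\sum_i\Psi_i(s_{*i},z_i). \tag{3}$$

The two standard choices are

$$\Psi_i^{\rm KL}(s,z)=-2\,\mathrm E_{N(s,z)}[\log t_i],\qquad \Psi_i^{\rm VB}(s,z)=-2\log f_i(s^2+z).$$

The first gives the Gaussian Kullback-Leibler (KL) evidence bound. The second gives the VB relaxation of [18], with its site precisions eliminated. By Jensen's inequality, $-2\log Z\le\Phi^{\rm KL}\le\Phi^{\rm VB}$; see Challis and Barber [2].

We add a third choice:

$$\Psi_i^\eta(s,z)=\max_{0\le\pi_i\le1/(\eta z)}\Big\{z\pi_i-\frac2\eta\log \mathrm E_{w\sim N(0,z)}\Big[\big(f_i(s^2+w^2)\,e^{\pi_iw^2/2}\big)^\eta\Big]\Big\}. \tag{4}$$

The resulting criterion is denoted by $\Phi^\eta$. At $s=0$, (4) is the site term of the decoupled EP energy of [18], with $\mu_i=0$, $\rho_i=z$ and nonnegative cavity precision $1/z-\eta\pi_i$. We omit the first argument of $\Psi_i$ and $\Phi$ when it is zero.

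## 4 Expectation Propagation as a Bound

The VB bound holds because its Gaussian sites lie below the potentials everywhere. This is more than necessary. A site only has to lie below its potential *after integration against the rest of the model*. We therefore begin by determining what the rest of the model can look like.

### 4.1 Marginals of Super-Gaussian Models

**Theorem 1.** *Let $t_1,\dots,t_q\in\mathcal S$, let $d\in\mathbb R^q$, and let $w$ be a centered Gaussian vector in $\mathbb R^q$, possibly degenerate. Then*

$$r\mapsto \mathrm E\prod_j t_j(rd_j+w_j)$$

*belongs to $\mathcal S$.*

For scale mixtures, this follows by conditioning on the scales, the device behind the correlation inequalities in [5, 19]. For the full class $\mathcal S$, the statement appears to be new. Our proof adapts the Laplace transform method of Royen's proof of the Gaussian correlation inequality [16, 9]. Royen differentiates once and uses the signs of the coefficients of a multi-affine polynomial. We differentiate twice and obtain the square of such a polynomial, so the signs no longer matter.

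**Corollary 1.** *Let $K\succ0$, $t_j\in\mathcal S$ and $\beta\ne0$. The image of the measure $e^{-u^TKu/2}\prod_jt_j(s_j)\,du$ under $u\mapsto\beta^Tu$ has an integrable density in $\mathcal S$.*

**Proof.** Under $N(0,K^{-1})$ we can write $s=rd+w$, where $r=\beta^Tu$ and $w$ is a centered Gaussian vector independent of $r$. The density in question is a centered Gaussian function of $r$ times the function in Theorem 1. ∎

Theorem 1 also applies to posteriors with data. If $K\succ0$, completing the square in (1) shows that $r\mapsto Z(ry)$ lies in $\mathcal S$. Put $\ell=\sigma^{-2}y^TXu$. Convexity of $\log Z(ry)$ in $r^2$, evaluated at $r=1$, reads

$$\operatorname{Var}[\ell\mid y]\ \ge\ \mathrm E[\ell\mid y].$$

Every Gaussian $Q$ with $b=0$, and in particular the VB posterior, satisfies this with equality. So if VB gets the mean of $\ell$ right, any error in its variance is an underestimate. This is consistent with the deconvolution experiment in [18].

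### 4.2 Centered Models

Call a Gaussian site $\tilde t_i(s)=e^{-(\pi_is^2+h_i)/2}$, with $\pi_i\ge0$, *admissible* if

$$\int\tilde t_i\,g\le\int t_i\,g\qquad\text{for all integrable }g\in\mathcal S .$$

For $a\ge0$, let $T_i(a)=\int t_i^\eta e^{-as^2/2}ds$. Where this is finite, let $v_i(a)$ be the second moment of the density $t_i^\eta e^{-as^2/2}/T_i(a)$.

**Lemma 1.** *Let $t_i\in\mathcal S$, possibly constant, and let $z>0$.*

*(a) The function $z\mapsto\Psi_i^\eta(z)$ is concave and differentiable. Its derivative is the unique maximizer $\pi_i$ in (4). With $a=1/z-\eta\pi_i$, this maximizer is characterized by*

$$a\ge0,\qquad v_i(a)\le z,\qquad a\,(z-v_i(a))=0. \tag{5}$$

*(b) We have*

$$-2\log t_i(0)\le\Psi_i^1(z)\le\Psi_i^\eta(z)\le\Psi_i^{\rm KL}(z).$$

*The last inequality is strict unless $\log f_i$ is affine.*

*(c) The site with $\pi_i=(\Psi_i^1)'(z)$ and $h_i=\Psi_i^1(z)-z\pi_i$ is admissible.*

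*(d) Every admissible site satisfies $h_i+z\pi_i\ge\Psi_i^1(z)$.*

The best admissible sites thus correspond to the tangents of $\Psi_i^1$, just as the VB sites correspond to the tangents of $\Psi_i^{\rm VB}$.

**Theorem 2.** *Let $y=0$ and $\eta\in(0,1]$.*

*(a) For every $C\succ0$,*

$$-2\log Z\le\Phi^1(C)\le\Phi^\eta(C)\le\Phi^{\rm KL}(C)\le\Phi^{\rm VB}(C).$$

*(b) Every EP fixed point has $b=0$ and satisfies $\phi=\Phi^\eta(A^{-1})\ge-2\log Z$.*

*Suppose in addition that $K\succ0$.*

*(c) The criterion $\Phi^\eta$ attains its minimum, and its stationary points are exactly the covariances of EP fixed points. Unless all potentials are Gaussian, the best fixed point gives a strictly tighter bound than the KL bound of any Gaussian.*

*(d) No choice of admissible sites gives a tighter bound than the best fixed point for $\eta=1$.*

**Proof.** (a) By Lemma 1(b) and Section 3, only the first inequality needs proof. Assume first that $K\succ0$, and replace the $t_i$ by admissible sites, one after another. Before $t_i$ is replaced, the integral has the form $\int t_ig$. All other factors, replaced or not, belong to $\mathcal S$, so $g$ is an integrable member of $\mathcal S$ by Corollary 1. Hence no replacement increases the integral, and

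$$-2\log Z\le\log|A|+\sum_ih_i . \tag{6}$$

Choose the sites of Lemma 1(c) at $z_i=\beta_i^TC\beta_i$, and use $\log|A|\le\operatorname{tr}(AC)-\log|C|-n$. The right side of (6) is then at most $\Phi^1(C)$. For singular $K$, apply this to $K+\varepsilon I$, which decreases $Z$, and let $\varepsilon\to0$.

(b) At a fixed point, $\hat P_i\propto t_i^\eta e^{c_is-a_is^2/2}$, where

$$a_i=1/\rho_i-\eta\pi_i,\qquad c_i=\mu_i/\rho_i-\eta b_i .$$

Since $A\succeq\pi_i\beta_i\beta_i^T$, we have $\pi_i\rho_i\le1$ and $a_i\ge0$. The mean $u_*$ of $Q$ solves $Au_*=B^Tb$. Multiplying by $u_*^T$ gives

$$\eta\,u_*^TKu_*+\sum_i\mu_i(c_i-a_i\mu_i)=0. \tag{7}$$

We claim that the $i$-th summand is positive if $c_i\ne0$. By symmetry, let $c_i>0$. Then $\mu_i>0$, which settles the case $a_i=0$. If $a_i>0$, put $\nu=c_i/a_i$. For $w>0$ we have $t_i(\nu+w)\le t_i(\nu-w)$. Equality cannot hold throughout, since $t_i$ would then be periodic and hence constant. Therefore $\mu_i<\nu$, which proves the claim.

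If $c_i=0$, then $\mu_i=0$. So (7) forces $c_i=\mu_i=b_i=0$ for all $i$. Variance matching now implies (5) with $z=\rho_i$, and so $\pi_i=(\Psi_i^\eta)'(\rho_i)$. By (2),

$$\phi=\log|A|+\sum_i\big(\Psi_i^\eta(\rho_i)-\pi_i\rho_i\big).$$

This equals $\Phi^\eta(A^{-1})$, because $\sum_i\pi_i\rho_i=n-\operatorname{tr}(KA^{-1})$.

(c) The $\Psi_i^\eta$ are continuous and bounded below, and $\operatorname{tr}(KC)-\log|C|$ has compact sublevel sets. So the minimum is attained. Stationarity means that $C^{-1}=A$ with $\pi_i=(\Psi_i^\eta)'(z_i)$, which holds at fixed points by the proof of (b). Conversely, $K\succ0$ gives $\pi_iz_i<1$ at a stationary point. Then $a>0$ in (5), so the variances match.

For the last claim, note that $\Phi^{\rm KL}(u_*,C)\ge\Phi^{\rm KL}(0,C)$, since shifting a centered Gaussian variable increases its absolute value stochastically. Now use the strict inequality in Lemma 1(b).

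(d) Apply Lemma 1(d) at $z_i=\beta_i^TA^{-1}\beta_i$. The right side of (6) is then at least $\Phi^1(A^{-1})$. ∎

### 4.3 Arbitrary Data

For $y\ne0$, the EP energy need not be a bound (Section 5.2). The criterion $\Phi^\eta$ remains one. It applies EP only to the fluctuations around the mean.

**Theorem 3.** *For all $y$, $u_*$, $C\succ0$ and $\eta\in(0,1]$,*

$$-2\log Z(y)\le\Phi^\eta(u_*,C)\le\Phi^{\rm VB}(u_*,C).$$

*The second inequality is strict if some $\log f_i$ is strictly convex, as it is for Laplace potentials.*

**Proof.** Substitute $u=u_*+v$ in (1) and put $w=Bv$. Bound the average of the integrand at $v$ and $-v$ from below by the geometric mean. The terms linear in $v$ cancel. By log-convexity,

$$\sqrt{t_i(s_{*i}+w_i)\,t_i(s_{*i}-w_i)}\ \ge\ f_i(s_{*i}^2+w_i^2).$$

Therefore

$$Z(y)\ge e^{-\|y-Xu_*\|^2/(2\sigma^2)}\int e^{-v^TKv/2}\prod_if_i(s_{*i}^2+w_i^2)\,dv .$$

The integral is a centered model with potentials in $\mathcal S$. Apply Theorem 2(a), whose proof allows constant potentials. Strictness follows from Lemma 1(b). ∎

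Given the Gaussian $Q$ from any EP run, converged or not, evaluating $\Phi^\eta$ requires only its means, its marginal variances, $\log|A|$ and $q$ scalar problems. The run can thus be turned into a certified bound without another variance computation.

### 4.4 Algorithms

The criterion $\Phi^\eta$ can be minimized with the primitives of [18]. Starting from $(u_*,C)$, one iteration is:

1. For fixed $z$, decrease the penalized least squares criterion $\sigma^{-2}\|y-Xu_*\|^2+\sum_i\Psi_i^\eta(s_{*i},z_i)$ over $u_*$.
2. Set $\pi_i\leftarrow\partial_z\Psi_i^\eta(s_{*i},z_i)$.
3. Set $C\leftarrow A^{-1}$ and $z\leftarrow\operatorname{diag}(BA^{-1}B^T)$.

Only step 3 computes Gaussian variances. For $y=0$ and $u_*=0$, this iteration is the optimistic step of [18], provided cavity precisions are kept nonnegative. For Laplace potentials they must be, or the tilted marginals would not exist.

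**Theorem 4.**

*(a) For any $y$, whenever $A\succ0$, steps 2 and 3 decrease $\Phi^\eta$ by at least*

$$\operatorname{tr}(AC)-\log|AC|-n,$$

*where $C$ is the old covariance. This is positive unless $C=A^{-1}$. In particular, optimistic steps descend in centered models.*

*Now let $y=0$, $K\succ0$ and $\eta=1$, and run undamped EP from $b=0$ and any $\pi_i\ge0$.*

*(b) After its first sweep, cyclic sequential EP is exact coordinate descent on the right side of (6) over admissible sites. The iterates at the ends of sweeps are bounded, and all their limit points are fixed points.*

*(c) If all $\pi_i$ start at zero, both sequential and parallel EP converge to a fixed point.*

**Proof.** (a) Apply Lemma 1(a) to the potentials $w\mapsto f_i(s_{*i}^2+w^2)$, and bound each $\Psi_i^\eta$ by its tangent in $z$. This gives

$$\Phi^\eta(u_*,C')\le\operatorname{tr}(AC')-\log|C'|+\text{const},$$

with equality at $C'=C$. Take $C'=A^{-1}$.

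(b) The cavity precision of site $i$ is

$$a=1\big/\big(\beta_i^T(A-\pi_i\beta_i\beta_i^T)^{-1}\beta_i\big)>0 .$$

The update chooses $\tilde t_i$ so that $\tilde t_ie^{-as^2/2}$ and $t_ie^{-as^2/2}$ have equal mass and variance. By (5), this is the admissible site of Lemma 1(c) at $z=v_i(a)$.

With the other sites fixed, $|A|^{-1/2}e^{-\sum_jh_j/2}$ is proportional to $\int\tilde t_ie^{-as^2/2}$. For an admissible site this integral is at most $T_i(a)$, and the update attains that value. Suppose another admissible site attains it. Then the nonnegative function $a'\mapsto T_i(a')-\int\tilde t_ie^{-a's^2/2}$ vanishes at $a$, and so does its derivative. That site matches mass and variance, so it equals the update. Each update therefore strictly decreases the right side of (6) or changes nothing.

Letting $z\to0$ in Lemma 1(b,d) gives $h_i\ge-2\log t_i(0)$. Also, $\log|A|\ge\log|K|$, and $\log|A|\to\infty$ if any $\pi_i\to\infty$. So the iterates stay in a compact subset of the closed set of admissible sites. A sweep is a continuous map, so at a limit point it leaves the right side of (6) unchanged. It then changes no site.

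(c) The update is $\pi_i\leftarrow(\Psi_i^1)'(v_i(a))$. Both $v_i$ and $(\Psi_i^1)'$ are nonincreasing, and $a$ is nondecreasing in the other precisions. Sequential and parallel sweeps are thus continuous and preserve the coordinatewise order. From zero, the iterates increase and stay below any fixed point. One exists by Theorem 2(c), so they converge, and the limit is a fixed point. ∎

## 5 Tightness and Counterexamples

### 5.1 Size of the Gap

For log-concave potentials, the lower bound has a matching upper bound that does not depend on $q$, $X$ or $B$.

**Proposition 1.** *Let $y=0$, $Z<\infty$, and let all $t_i\in\mathcal S$ be log-concave. Put $Z_{\rm EP}=\exp(-\frac12\inf_C\Phi^\eta(C))$. Then*

$$Z_{\rm EP}\le Z\le(2\sqrt e/\pi)^n\,Z_{\rm EP}<1.05^n\,Z_{\rm EP}.$$

The upper estimate already holds for the KL bound. It is proved in the Appendix by Ball's method [1].

Consider the normalizer of a Laplace prior, such as the wavelet and total variation prior of [18]. Here $K=0$, and

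$$\Phi^{\rm KL}(\tfrac\pi2C)=\Phi^{\rm VB}(C)-n\log\tfrac\pi2 .$$

So VB underestimates $\log Z$ by more than $0.225\,n$, while $\log Z-\log Z_{\rm EP}$ lies between $0$ and $0.049\,n$.

### 5.2 Both Hypotheses Are Needed

**Proposition 2.** *For $n=q=2$, $B=I$ and $\eta=1$, there are fixed points with $\phi<-2\log Z$ in each of the following settings:*

*(a) Laplace potentials and arbitrarily small $y$;*

*(b) $y=0$ and even log-concave potentials, one of which is not in $\mathcal S$.*

**Proof.** We use the two-site case of the expansion in [13]. Let $t_i=e^{-\tau V_i}$, with $V_i(s)$ equal to $|s|$ or $s^4$. Let $\hat P_i\propto t_ie^{cs-s^2/2}$ have mean $\mu_i$ and variance $\rho_i$. If $\tau>0$ and then $|c|$ are small enough, $1/2<\rho_i<1$. Put $\pi_i=1/\rho_i-1$ and $b_i=\mu_i/\rho_i-c$.

Let $C$ have variances $\rho_1,\rho_2$ and correlation $r$. For small $|r|$, the matrix $K=C^{-1}-\operatorname{diag}(\pi_1,\pi_2)$ is positive definite. Set

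$$\sigma=1,\qquad X=K^{1/2},\qquad y=X^{-1}(C^{-1}\mu-b).$$

Then $Q=N(\mu,C)$ is a fixed point.

Since $2\pi_i<1/\rho_i$, the ratio $R_i=\hat P_i/N(\mu_i,\rho_i)$ is square integrable under $Q$. Mehler's formula gives

$$Ze^{\phi/2}=\mathrm E_Q[R_1R_2]=1+\sum_{k\ge3}\frac{r^k}{k!}\gamma_{1k}\gamma_{2k},\qquad \gamma_{ik}=\mathrm E_{\hat P_i}\,\mathrm{He}_k\Big(\frac{s-\mu_i}{\sqrt{\rho_i}}\Big).$$

Here $\mathrm{He}_k$ are the Hermite polynomials, so $\gamma_{i3}$ is the skewness and $\gamma_{i4}$ the excess kurtosis.

(a) Take $V_1=V_2=|s|$. The log normalizer of $\hat P_i$ is analytic in $c$ and not quadratic. Hence $\gamma_{13}=\gamma_{23}\ne0$ for arbitrarily small $c$, and the sum is negative for small $r<0$. Moreover, $y\to0$ as $c\to0$.

(b) Take $c=0$, $V_1=|s|$ and $V_2=s^4$. Then $y=0$ and the odd terms vanish. With $\zeta\sim N(0,1)$,

$$\gamma_{i4}=-\tau\,\mathrm E[V_i(\zeta)\mathrm{He}_4(\zeta)]+O(\tau^2).$$

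The two expectations are $-\sqrt{2/\pi}$ and $24$. So $\gamma_{14}\gamma_{24}<0$ for small $\tau$, and the sum is negative for small $r\ne0$. ∎

## 6 Discussion

In centered super-Gaussian models, EP and VB are the same construction carried out under two different orders. VB requires a site to lie below its potential pointwise. EP requires this only after integration against $\mathcal S$, which suffices because marginals remain in $\mathcal S$. The saddle point problem then becomes a minimization, and the usual EP updates descend on it.

For nonzero data our results are weaker. The criterion $\Phi^\eta$ is a bound and is never looser than VB, but it differs from the EP energy, and we do not claim that it improves on the KL bound for every $y$. We have not settled whether the original optimistic steps of [18] descend when $y\ne0$. We have also not tested how much of the accuracy of EP's variances the new criterion retains on real images.

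## Appendix

### Proof of Theorem 1

Let $w\sim N(0,S)$, and let $w^{(1)},\dots,w^{(4)}$ be further independent copies. For $x\ge0$, define random vectors in $[0,\infty)^q$ by

$$\xi_j(x)=(\sqrt x\,d_j+w_j)^2,\qquad \chi_j=\sum_{k=1}^4\big(w_j^{(k)}\big)^2 .$$

Write $G_F(x)=\mathrm E\,F(\xi(x))$. For $F(\xi)=\prod_jf_j(\xi_j)$, the function $G_F$ is positive, bounded and continuous. It suffices to show that it is log-convex, since a bounded convex function on $[0,\infty)$ is nonincreasing.

*Step 1: an identity for exponentials.* For $\lambda\in[0,\infty)^q$ and $\Lambda=\operatorname{diag}\lambda$, put

$$D(\lambda)=|I+\Lambda S|,\qquad M(\lambda)=|I+\Lambda(S+dd^T)|-D(\lambda).$$

Both polynomials have degree at most one in each $\lambda_j$, since $\lambda_j$ occurs only in row $j$. The matrix determinant lemma gives $M/D=d^T(I+\Lambda S)^{-1}\Lambda d$. For $F(\xi)=e^{-\lambda^T\xi/2}$, Gaussian integration yields

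$$G_F(x)=D^{-1/2}e^{-xM/(2D)},\qquad \mathrm E\,F(\chi)=D^{-2}.$$

Fix $c\in\mathbb R$, and put $p=cD-M/2$ and $L=p(-2\nabla_\xi)$. Then

$$(e^{cx}G_F)''=e^{cx}\,p(\lambda)^2D^{-2}G_F,\qquad LF=p(\lambda)F .$$

Consequently,

$$\big(e^{cx}G_F(x)\big)''=e^{cx}\,\mathrm E\big[(L^2F)(\xi(x)+\chi)\big]. \tag{8}$$

The operator $L$ does not depend on $\lambda$. So (8) holds for all finite linear combinations of such exponentials.

*Step 2: extension to smooth potentials.* Suppose that each $f_j$ is $C^2$ and that $f_j,f_j',f_j''=O(e^{-\varepsilon x})$ for some $\varepsilon>0$. By the Weierstrass theorem, $e^{\varepsilon x/2}f_j''(x)$ is a uniform limit on $[0,\infty)$ of polynomials $g_k$ in $e^{-x}$. The functions

$$x\mapsto\int_x^\infty(v-x)\,e^{-\varepsilon v/2}g_k(v)\,dv,$$

with unscaled Lebesgue measure, are finite combinations of decaying exponentials. They converge uniformly to $f_j$, together with their first two derivatives.

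The operator $L^2$ has order at most two in each variable. Under this approximation, $F$ and $L^2F$ therefore both converge uniformly. Hence (8) holds for $F=\prod_jf_j(\xi_j)$.

*Step 3: positivity.* Write $L=\sum_{\alpha\in\{0,1\}^q}l_\alpha\partial^\alpha$, with real coefficients. Then

$$L^2F=\sum_{\alpha,\alpha'}l_\alpha l_{\alpha'}\prod_jf_j^{(\alpha_j+\alpha_j')}(\xi_j)=l^T(H_1\otimes\dots\otimes H_q)\,l,\qquad H_j=\begin{pmatrix}f_j&f_j'\\f_j'&f_j''\end{pmatrix}.$$

Log-convexity of $f_j$ says exactly that $H_j\succeq0$. So $L^2F\ge0$, and $e^{cx}G_F$ is convex for every real $c$.

Given $x_0<x_1$, choose $c$ so that $e^{cx}G_F$ takes the same value at both points. By convexity it does not exceed that value between them. This is the log-convexity inequality for $G_F$.

*Step 4: general potentials.* Let $\varphi$ be a smooth probability density supported in $[1,2]$. Replace $f_j$ by

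$$e^{-\varepsilon x}\int f_j(x+\varepsilon v)\,\varphi(v)\,dv .$$

This function is log-convex by Hölder's inequality, and it satisfies the assumptions of Step 2. It is bounded by $f_j(0)$ and tends to $f_j$ pointwise as $\varepsilon\to0$. Log-convexity of $G_F$ passes to the limit by dominated convergence. ∎

### Proof of Lemma 1

We drop the index from $t_i$, $f_i$, $T_i$, $v_i$ and $\Psi_i$.

(a) Substituting $a=1/z-\eta\pi_i$ in (4) gives

$$\eta\,\Psi^\eta(z)=\max_{0\le a\le1/z}\big\{1-az+\log z-2\log T(a)\big\}. \tag{9}$$

For $a>0$, the expression in braces is finite and strictly concave in $a$, with derivative $v(a)-z$. By monotone convergence, its value at $a=0$ is its limit there, possibly $-\infty$. Since $t$ is nonincreasing in $|s|$, we have $v(a)\le1/a$. The maximum may therefore be taken over all $a\ge0$. The maximizer is unique, and (5) is its optimality condition.

Next, substitute $\lambda=z\pi_i$ and let $\zeta\sim N(0,1)$. Then

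$$\Psi^\eta(z)=\max_{0\le\lambda\le1/\eta}\Big\{\lambda-\frac2\eta\log \mathrm E\exp\big(\eta\log f(z\zeta^2)+\eta\lambda\zeta^2/2\big)\Big\}. \tag{10}$$

The exponent is jointly convex in $(z,\lambda)$. By Hölder's inequality, the expression in braces is jointly concave, and so $\Psi^\eta$ is concave.

If we freeze the maximizer $a$ in (9), we obtain a smooth function of $z$ that touches $\eta\Psi^\eta$ from below. A concave function touched in this way is differentiable there, with the same derivative. Hence $(\Psi^\eta)'(z)=(1/z-a)/\eta=\pi_i$.

(b) Taking $\lambda=0$ in (10) gives the first inequality. As $\eta$ grows, the expression in braces does not increase, by Jensen's inequality, and the range of $\lambda$ shrinks. This gives the second. Jensen's inequality also bounds the expression by $-2\,\mathrm E\log f(z\zeta^2)=\Psi^{\rm KL}(z)$. Equality requires the exponent to be constant, in which case $\log f$ is affine.

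(c) Let $\eta=1$, and let $a$ satisfy (5). By (9), the proposed site is $\tilde t=z^{-1/2}T(a)e^{-\pi_is^2/2}$. Thus

$$t\,e^{-as^2/2}=T(a)\hat P,\qquad \tilde t\,e^{-as^2/2}=T(a)N,$$

where $\hat P$ is a density with second moment $v(a)$ and $N$ is the density of $N(0,z)$. Put $\Delta=\hat P-N$ and $x=s^2$. For an integrable $g\in\mathcal S$, let $k(x)=g(\sqrt x)e^{ax/2}$. We must show that $\int k\Delta\,ds\ge0$. The function $k$ is convex, and it is nonincreasing if $a=0$.

We use the classical crossing argument [8], and may assume $\Delta\not\equiv0$. Since $\log(\hat P/N)$ is convex in $x$ and $\int\Delta=0$, the set $\{x:\Delta\le0\}$ is an interval with endpoints $0\le x_1<x_2\le\infty$.

If $x_2<\infty$, let $\bar k$ be the affine function of $x$ that agrees with $k$ at $x_1$ and $x_2$. Then $(k-\bar k)\Delta\ge0$ everywhere, so

$$\int k\Delta\ \ge\ \int\bar k\Delta=\bar k'\cdot(v(a)-z).$$

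By (5), the right side vanishes if $a>0$. If $a=0$, it is a product of two nonpositive numbers.

If $x_2=\infty$, then $v(a)-z=\int(x-x_1)\Delta<0$, and (5) forces $a=0$. So $k$ is nonincreasing, and $(k-k(x_1))\Delta\ge0$ everywhere. Again $\int k\Delta\ge0$.

(d) Testing admissibility with $g=e^{-as^2/2}$, $a>0$, gives $h_i+\log(a+\pi_i)\ge-2\log T(a)$. Since $\log(a+\pi_i)\le z(a+\pi_i)-1-\log z$, we obtain

$$h_i+z\pi_i\ge1-az+\log z-2\log T(a).$$

Take the supremum over $a$ and use (9). ∎

### Proof of Proposition 1

By Theorem 2(a), it suffices to prove the upper estimate for the KL bound. We may assume $K\succ0$. The general case follows by applying the result to $K+\varepsilon I$, which increases $\Phi^{\rm KL}$, and letting $\varepsilon\to0$.

Let $C$ minimize $\Phi^{\rm KL}$, and put $V_i=-\log t_i$. Stationarity gives $C^{-1}=A$ with

$$\omega_i:=\pi_iz_i=\mathrm E_{N(0,z_i)}[sV_i'(s)]>0 .$$

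The unit vectors $e_i=C^{1/2}\beta_i/\sqrt{z_i}$ satisfy $\sum_i\omega_ie_ie_i^T\preceq I$. In particular, $\sum_i\omega_i\le n$.

Under this condition, the geometric Brascamp-Lieb inequality [1] states that

$$\mathrm E\prod_iR_i(e_i^Tv)\le\prod_i\big(\mathrm E\,R_i(e_i^Tv)^{1/\omega_i}\big)^{\omega_i}$$

for $v\sim N(0,I)$ and functions $R_i\ge0$. (The usual form assumes $\sum_i\omega_ie_ie_i^T=I$. Any deficit can be filled by further vectors with $R_i=1$.) Apply it to the factors $t_i(s_i)e^{\pi_is_i^2/2}$ under $u\sim N(0,C)$. This yields

$$\log Z+\tfrac12\Phi^{\rm KL}(C)\le\sum_i\omega_i\,\mathrm{KL}\big(N(0,z_i)\,\|\,P_i\big),\qquad P_i\propto t_i^{1/\omega_i}.$$

The divergence of a centered Gaussian from $P_i$ is convex in its standard deviation. By the definition of $\omega_i$, it is stationary at $\sqrt{z_i}$. We may therefore replace $N(0,z_i)$ by the centered Gaussian $N_i$ whose first absolute moment $m_i$ equals that of $P_i$.

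Since $P_i\in\mathcal S$, the set $\{P_i\le N_i\}$ is an interval in $|s|$. Unless $P_i=N_i$, this interval is bounded, because the first absolute moments agree. The secant argument in Lemma 1(c), applied to the convex function $V_i$ of $|s|$, gives $\mathrm E_{N_i}V_i\le\mathrm E_{P_i}V_i$.

Hence $\mathrm{KL}(N_i\|P_i)$ is at most the entropy of $P_i$ minus that of $N_i$. The Laplace density maximizes entropy for a given first absolute moment, so this difference is at most

$$\log(2e\,m_i)-\log(\pi\sqrt e\,m_i)=\log(2\sqrt e/\pi).$$

Summing with the weights $\omega_i$ completes the proof. ∎
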